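# Spike-and-Slab LASSO Posterior Concentration from a Two-Point Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ročková and George showed that the *Spike-and-Slab LASSO* posterior concentrates at the near-minimax rate when $p>n$, with no restriction on the size of the nonzero coefficients. Their proof truncates the noise, bounds the posterior dimensionality, and then analyzes the posterior a second time to obtain the rates. We give a shorter proof. The marginal likelihood is bounded from below at two points: the true vector, and the thresholded version of the vector whose posterior density is being evaluated. The geometric mean of the two bounds reduces the problem to a Gaussian integral and a product of univariate integrals. The result is one exponential moment inequality for dimensionality and prediction loss together. The concentration theorem follows by Markov's inequality, over the full range of hyper-parameters and with milder dependence on the design.

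*Keywords:* Compatibility; High-dimensional Regression; Marginal Likelihood; Posterior Concentration; Spike-and-Slab.

## 1 Introduction

Proofs of posterior concentration usually treat the two halves of Bayes' formula separately. The denominator is bounded using prior mass near the truth, while the numerator is controlled by tests or by truncating the noise. Yet the denominator also contains prior mass near every competing parameter value. For spike-and-slab priors, keeping this mass makes most of the work on the numerator unnecessary.

We work in the regression model
$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1.1}$$
where $X$ is a fixed $n\times p$ matrix with $p>n$ and columns satisfying $\|X_j\|^2=n$. The $\ell_1$ norm, the $\ell_2$ norm and the number of nonzero entries are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_0$. The vector $\beta_0$ has support $S_0$ of size $q$. With $\psi_\lambda(t)=\frac\lambda2e^{-\lambda|t|}$, the separable Spike-and-Slab LASSO (*SSL*) prior is
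$$\pi(\beta)=\prod_{j=1}^p\big[\theta\psi_{\lambda_1}(\beta_j)+(1-\theta)\psi_{\lambda_0}(\beta_j)\big].\tag{1.2}$$
Its calibration throughout is
$$\lambda_0=(1-\theta)/\theta=p^d,\qquad d\ge2,\qquad \sqrt n/p<\lambda_1\le4\sqrt{n\log p}.\tag{1.3}$$

Our subject is the main posterior theorem of Ročková and George (2016, Theorem 6.4), which gives concentration rates under prediction, $\ell_1$ and $\ell_2$ loss, along with its companion on dimensionality (Theorem 6.3). We follow the numbering of their manuscript of 7 August 2015. Their results on posterior modes are not considered here.

Their proof adapts the analysis of point-mass mixtures by Castillo et al. (2015). The later arguments known to us address different statements. Jiang and Sun (2019) use tests and need a lower bound on the slab density at the true coefficients, which limits the size of the signal. Li et al. (2026) use a short chi-square argument for Gaussian slabs, with bounded coefficients and inclusion probability $p^{-a}$, $a>11$. Gao et al. (2020) allow unbounded signals, but under an elliptical Laplace prior. Short proofs also exist once the likelihood is raised to a fractional power (Martin et al., 2017; Castillo, 2024), which changes the posterior.

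Fractional powers have long been used within proofs as well, to bring in Hellinger affinities (Barron and Cover, 1991; Zhang, 2006; Walker et al., 2007). Closest to our argument are Belitser and Nurushev (2020) and Belitser and Ghosal (2020). Working with conjugate empirical Bayes priors, they bound the posterior probability of a model by a fractional power of its posterior odds against a reference model. Our two-point bound carries this idea from probabilities of models to the density of a non-conjugate posterior.

The contributions are as follows.

(1) We bound the expected posterior density explicitly at every point of $\mathbb R^p$.

(2) We deduce the concentration theorem by integrating this bound once. The proof has no truncation event, tests, union bounds, sums over models or preliminary dimensionality theorem.

(3) The same proof removes one compatibility factor from each of the three rates and gives explicit error probabilities.

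Section 2 develops the two-point bound, Section 3 states its consequences, and Section 4 compares the proof with its predecessor. The theorems are proved in the Appendix. No result from the papers cited above is assumed.

## 2 The Two-Point Bound

Let $f_a$ be the $\mathcal N_n(Xa,I_n)$ density and let $m(y)=\int f_a(y)\pi(a)\,da$ be the marginal likelihood. The posterior density is $\pi(\beta)f_\beta(Y)/m(Y)$.

### 2.1 The Marginal Likelihood

We start from the usual Jensen lower bound on $m$ (compare Lemma 2 of Castillo et al., 2015). What matters here is that it holds at every center $a$ and for every $y$.

**Lemma 2.1.** *Let $p\ge4$ and $A=3p^{d+1}$. For all $a\in\mathbb R^p$ and $y\in\mathbb R^n$,*
$$m(y)\ge w(a)f_a(y),\qquad\text{where}\quad w(a)=A^{-\|a\|_0}e^{-1-\lambda_1|a|}.$$

*Proof.* Put $k=\|a\|_0$. Let $\nu_j=p\lambda_1$ if $a_j\ne0$ and $\nu_j=\lambda_0$ otherwise, and let $U$ have density $g(u)=\prod_j\psi_{\nu_j}(u_j)$. Keeping only the slab on the support of $a$, and only the spike elsewhere, gives
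$$\pi(a+u)\ge(\theta/p)^k(1-\theta)^pe^{-\lambda_1|a|}g(u).$$
The $U_j$ are independent and centered, so by (1.3)
$$\tfrac12\mathsf E\|XU\|^2=n\sum_j\nu_j^{-2}\le k+\tfrac12.$$
Jensen's inequality therefore yields $\mathsf Ef_{a+U}(y)\ge e^{-k-1/2}f_a(y)$. Finally, $(1-\theta)^p\ge e^{-1/2}$ and $ep/\theta\le A$. □

### 2.2 The Expected Posterior Density

The two weighted components in (1.2) cross at $\pm\delta$, where
$$\delta=\frac{\log(p^{2d}/\lambda_1)}{\lambda_0-\lambda_1}.$$
The slab is the larger one outside $[-\delta,\delta]$. To each $\beta\in\mathbb R^p$ we attach
$$b=\big(\beta_j\mathbb I\{|\beta_j|>\delta\}\big)_{j\le p},\qquad s=\|b\|_0,\qquad h=b-\beta_0,\qquad V=\|Xh\|.$$
Thus $s$ is the generalized dimensionality $|\gamma(\beta)|$ of Ročková and George (2016); see also Bhattacharya et al. (2015) and Ročková (2018).

From now on $p\ge10^4$. Then $1/p<\lambda_1\le\lambda_0/2$, so
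$$0<\delta\le2(2d+1)p^{-d}\log p\le10p^{-2}\log p\le p^{-3/2}.$$
Thresholding therefore moves every $\beta$ very little:
$$|\beta-b|\le p\delta\le n^{-1/2},\qquad \|X(\beta-b)\|\le1.\tag{2.1}$$

The key step is to apply Lemma 2.1 at both $\beta_0$ and $b$.

**Lemma 2.2.** *For all $\beta\in\mathbb R^p$ and $\tau\in[0,1]$,*
$$\mathsf E_{\beta_0}\frac{f_\beta(Y)}{m(Y)}\le\frac{\exp\{-\tau(1-\tau)V^2/2+\tau V\}}{w(\beta_0)^{1-\tau}\,w(b)^\tau}.\tag{2.2}$$

*Proof.* Lemma 2.1 gives
$$m\ge[w(\beta_0)f_{\beta_0}]^{1-\tau}\,[w(b)f_b]^\tau.$$
It thus suffices to bound $\int f_\beta\,(f_{\beta_0}/f_b)^\tau dy$ by the numerator in (2.2). Put $z=X(\beta-b)$. Under $f_\beta$, the variable $\log(f_{\beta_0}/f_b)$ is normal with mean $-V^2/2-z'Xh$ and variance $V^2$. Since $\|z\|\le1$,
$$\int f_\beta\,(f_{\beta_0}/f_b)^\tau dy=e^{-\tau(1-\tau)V^2/2-\tau z'Xh}\le e^{-\tau(1-\tau)V^2/2+\tau V}.\qquad\square\tag{2.3}$$

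The data have now been integrated out, and it remains to integrate (2.2) against the prior.

## 3 Asymptotic Consequences

### 3.1 Conditions on the Design

We assume $q\ge1$. This is implicit in the original theorem, since a continuous posterior cannot concentrate on a ball of radius zero.

**Definition 3.1.** *The compatibility number of $S_0$ is*
$$\widetilde\phi=\inf\left\{\frac{\|Xu\|\sqrt q}{\sqrt n\,|u_{S_0}|}:\ |u_{S_0^c}|\le5|u_{S_0}|,\ u_{S_0}\ne0\right\}.$$
*The compatibility number and the smallest scaled singular value in dimension $r\ge1$ are*
$$\bar\phi(r)=\inf_{0<\|u\|_0\le r}\frac{\|Xu\|\sqrt r}{\sqrt n\,|u|},\qquad \bar c(r)=\inf_{0<\|u\|_0\le r}\frac{\|Xu\|}{\sqrt n\,\|u\|}.\tag{3.1}$$

A bound with one of these numbers equal to zero in its denominator is read as $+\infty$ and needs no proof.

A coordinate vector shows that $\bar c(r)\le1$. Also $\bar\phi(r)\le\sqrt2$. Indeed, $\bar\phi(r)=0$ if $r\ge p$. Otherwise, random signs on $k=\lfloor r\rfloor$ coordinates give $|u|=k$ and $\mathsf E\|Xu\|^2=nk$, so that $\bar\phi(r)^2\le r/k\le2$.

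**Remark 3.1.** Ročková and George (2016, (8.6)–(8.7)) take the infima in (3.1) over vectors of *generalized* dimensionality between $1$ and $r$. Any nonzero $r$-sparse vector can be rescaled into that class. Their numbers are therefore no larger than ours, and our statement implies theirs.

The distinction matters, because their two infima are zero when $p>n$. To see this, scale a null vector $u$ of $X$ so that $\max_j|u_j|=u_k=\delta$, and consider $u+te_k$ as $t\downarrow0$. With the ordinary sparse versions (3.1), the theorem has its intended content.

### 3.2 Dimensionality and Concentration

The following inequality controls the size and the fit of a posterior draw simultaneously.

**Theorem 3.1.** *Assume (1.3) and $p\ge10^4$, and put $\rho=\lambda_1\sqrt q/(\sqrt n\,\widetilde\phi)$. Then*
$$\mathsf E_{\beta_0}\mathsf E\Big[e^{V^2/40}\,p^{(d-1)(s-q)/2}\ \Big|\ Y\Big]\le e^{16+40\rho^2}(3p^2)^q.\tag{3.2}$$

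*Proof.* Appendix 5.1.

For a constant $M>2$, define
$$L=1+\frac{2\lambda_1}{\widetilde\phi^2\sqrt{n\log p}},\qquad K=\frac{ML}{d-1},\qquad \phi_1=\bar\phi(2q+Kq),\qquad c_1=\bar c(2q+Kq).$$
The symbols $\phi_1$ and $c_1$ are assigned as in the original proof (its Section 8.2.2). Theorem 6.4 of Ročková and George (2016) asserts (3.4)–(3.6) below for suitable constants $M$ and $M_1$. We obtain it with explicit ones.

**Theorem 3.2.** *Assume (1.3) and $p>n$. Let $M\ge160$ and $M_1=160\sqrt d$. Let $\mathcal G$ be the set of $\beta$ satisfying all of*
$$s\le q(1+K),\tag{3.3}$$
$$\|X(\beta-\beta_0)\|\le\frac{M_1}{\phi_1}\sqrt{q(1+K)\log p},\tag{3.4}$$
$$|\beta-\beta_0|\le\frac{M_1}{\phi_1^2}\,q(1+K)\sqrt{\frac{\log p}n},\tag{3.5}$$
$$\|\beta-\beta_0\|\le\frac{M_1}{\phi_1c_1}\sqrt{q(1+K)\frac{\log p}n}.\tag{3.6}$$
*Then $\mathsf E_{\beta_0}\mathsf P(\mathcal G^c\mid Y)\le e^{16}(3/p)^q$ for $p\ge10^4$. In particular,*
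$$\sup_{\beta_0\ne0}\mathsf E_{\beta_0}\mathsf P(\mathcal G^c\mid Y)\to0\qquad\text{as }p\to\infty.\tag{3.7}$$

*Proof.* Appendix 5.2.

**Remark 3.2.** The proof gives each of (3.4)–(3.6) with one factor $1/\phi_1$ removed; see (5.4). In particular, the prediction rate depends on the design only through $\widetilde\phi$.

The original dimensionality theorem is stated with $M>2$. Although Theorem 3.2 does not need it, a short supplement recovers every such constant.

**Theorem 3.3.** *The conclusion (3.7) holds for every fixed $M>2$, with the same $M_1$.*

*Proof.* Appendix 5.3.

## 4 Discussion

If $m$ is bounded only at $\beta_0$, the likelihood ratio $f_\beta/f_{\beta_0}$ that remains has expectation one, however far $\beta$ is from the truth. Castillo et al. (2015) and Ročková and George (2016) recover decay by truncating $X'\varepsilon$. This leaves an $\ell_1$ term of order $\sqrt{n\log p}\,|\beta-\beta_0|$, of which a diffuse slab can absorb only a small fraction. Their first pass therefore yields only the dimensionality. A second pass absorbs the whole term through compatibility in sparse vectors, which is the source of the extra factor $1/\phi_1$.

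Lemma 2.2 obtains Gaussian decay directly. Its price is a factor $A^\tau$ for each large coordinate, which the small prior weight $\theta$ can pay. This removes both the truncation and the second pass. Because the resulting integrand factorizes, there is also no need to enumerate models or to study the prior distribution of the dimensionality.

We have not optimized the constants. The earlier truncation device appears only in Theorem 3.3, where its sole purpose is to lower the numerical value of $M$.

## 5 Appendix

Throughout, $B=p^{d-1}$.

### 5.1 Exponential Moment: Proof of Theorem 3.1

We first record two deterministic facts. The first is the standard cone argument. By the triangle inequality,
$$|\beta_0|-|b|+\tfrac25|h|\le\tfrac75|h_{S_0}|-\tfrac35|h_{S_0^c}|.$$
If the right side is positive, then $h$ lies in the cone defining $\widetilde\phi$, so $\lambda_1|h_{S_0}|\le\rho V$. In either case,
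$$\lambda_1(|\beta_0|-|b|)\le\tfrac75\rho V-\tfrac25\lambda_1|h|.\tag{5.1}$$

The second fact is that, for $\kappa>0$,
$$\int B^se^{\lambda_1|b|-\kappa\lambda_1|h|}\pi(\beta)\,d\beta\le(1+2B\theta/\kappa)^p\le e^{2/\kappa}.\tag{5.2}$$
Indeed, the integral is a product over coordinates. In each factor, the interval $[-\delta,\delta]$ contributes at most $1$. Outside it the prior density is at most $\theta\lambda_1e^{-\lambda_1|t|}$, so the contribution is at most
$$B\theta\lambda_1\int e^{-\kappa\lambda_1|t-\beta_{0j}|}dt=2B\theta/\kappa.$$
The last step in (5.2) uses $B\theta\le1/p$.

Now choose $\tau$ so that $A^\tau=B^{1/2}$. Since $B\le A\le B^4$, we have $\frac18\le\tau\le\frac12$, and hence $\tau(1-\tau)/2\ge\frac1{20}$. Lemma 2.2 and (5.1) give
$$\begin{aligned}
\mathsf E_{\beta_0}\frac{f_\beta(Y)}{m(Y)}
&\le eA^qB^{(s-q)/2}\exp\Big\{\lambda_1|b|+(1-\tau)\lambda_1(|\beta_0|-|b|)+\tfrac12V-\tfrac1{20}V^2\Big\}\\
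&\le eA^qB^{(s-q)/2}\exp\Big\{\lambda_1|b|-\tfrac15\lambda_1|h|+\big(\tfrac75\rho+\tfrac12\big)V-\tfrac1{20}V^2\Big\}\\
&\le e^{6+40\rho^2}A^qB^{(s-q)/2}\exp\Big\{\lambda_1|b|-\tfrac15\lambda_1|h|-\tfrac1{40}V^2\Big\}.
\end{aligned}$$
The last line uses $tV\le V^2/40+10t^2$ and $10(\frac75\rho+\frac12)^2\le40\rho^2+5$.

Multiply by $e^{V^2/40}B^{(s-q)/2}\pi(\beta)$ and integrate over $\beta$. By Tonelli's theorem and (5.2) with $\kappa=\frac15$, the left side of (3.2) is at most $e^{16+40\rho^2}(A/B)^q$. Since $A/B=3p^2$, this is the claim. □

### 5.2 Concentration Rates: Proof of Theorem 3.2

The upper bound on $\lambda_1$ in (1.3) gives $\rho^2\le2(L-1)q\log p$. Apply Markov's inequality to (3.2). Outside a set of expected posterior probability at most $e^{16}(3/p)^q$,
$$\frac{V^2}{40}+\frac{d-1}2(s-q)\log p\le3q\log p+40\rho^2\le80Lq\log p.\tag{5.3}$$
Dropping $V^2$ gives (3.3) when $M\ge160$. Using instead $s\ge0$ and $L\le dK/2$, the latter being valid for any $M>2$, gives
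$$V\le R:=40\sqrt{d\,q(1+K)\log p}.$$

By (3.3), $h$ has at most $r=2q+Kq$ nonzero entries. Definition 3.1 then yields
$$|h|\le\frac{\sqrt r\,R}{\sqrt n\,\phi_1},\qquad \|h\|\le\frac R{\sqrt n\,c_1}.$$
Both right sides are at least $n^{-1/2}$, and $R\ge1$. Adding the remainder (2.1) therefore at most doubles each bound:
$$\|X(\beta-\beta_0)\|\le2R,\qquad|\beta-\beta_0|\le\frac{2\sqrt r\,R}{\sqrt n\,\phi_1},\qquad\|\beta-\beta_0\|\le\frac{2R}{\sqrt n\,c_1}.\tag{5.4}$$
Since $r\le2q(1+K)$ and $\phi_1\le\sqrt2$, these imply (3.4)–(3.6). □

### 5.3 The Constant $M$: Proof of Theorem 3.3

Appendix 5.2 used $M\ge160$ only to obtain (3.3), so only that inequality needs another argument. We borrow the truncation device of Castillo et al. (2015).

Let $T=\{\max_j|X_j'\varepsilon|\le\sqrt{2n\log p}\}$. Mills' inequality and a union bound give $\mathsf P(T^c)\le(\log p)^{-1/2}$. On $T$,
$$\log(f_b/f_{\beta_0})(Y)=\varepsilon'Xh-V^2/2\le\sqrt{2n\log p}\,|h|-V^2/2.$$
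Take $\tau=\lambda_1/(4\sqrt{n\log p})\in(0,1]$. Since $\sqrt2/4\le9/25$,
$$\mathbb I_T\le(f_{\beta_0}/f_b)^\tau(Y)\exp\big\{\tfrac9{25}\lambda_1|h|-\tau V^2/2\big\}.$$
Combining this with $m\ge w(\beta_0)f_{\beta_0}$, (2.3) and (5.1), we find
$$\mathsf E_{\beta_0}\Big[\mathbb I_T\frac{f_\beta(Y)}{m(Y)}\Big]\le eA^q\exp\Big\{\lambda_1|b|-\tfrac1{25}\lambda_1|h|+\big(\tfrac75\rho+\tau\big)V-\tfrac\tau2V^2\Big\}.$$
Maximizing over $V$ and applying the Cauchy–Schwarz inequality bounds the last two terms in the exponent by
$$\frac{(\frac75\rho+\tau)^2}{2\tau}\le\frac{\rho^2}\tau+25\tau\le2(L-1)q\log p+25.$$

Multiply by $B^{s-q}\pi(\beta)$ and integrate, using (5.2) with $\kappa=\frac1{25}$. This gives
$$\mathsf E_{\beta_0}\big[\mathbb I_T\,\mathsf E(B^{s-q}\mid Y)\big]\le e^{76}\,3^qp^{2Lq}.$$
As $B^{Kq}=p^{MLq}$ and $L\ge1$, Markov's inequality yields
$$\mathsf E_{\beta_0}\mathsf P\big(s>q(1+K)\mid Y\big)\le(\log p)^{-1/2}+e^{76}(3p^{2-M})^q.$$
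For fixed $M>2$ this tends to zero uniformly in $q\ge1$. □
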